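# Superdeduction without Cycles Need Not Normalise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Houtmann's $\overline{\lambda}\mu\tilde\mu$-calculus for superdeduction comes with a strong normalisation theorem under two conditions: rewriting is confluent and weakly normalising, and left-hand sides contain no function symbol. For orthogonal systems, these conditions prevent an atom from depending on itself, however the quantifiers are instantiated. We show that the absence of such cycles does not suffice. Three orthogonal, terminating, cycle-free rules, with function symbols on the left, form an inconsistent first-order theory. Once split into single connectives, they type a command with no normal form. We then keep the ban on function symbols and give up termination. For the resulting class of orthogonal cycle-free systems, no provably recursive function of Peano arithmetic bounds normalisation. A last example shows that the original theorem needs left-linearity.

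## 1 Introduction

**Superdeduction** [2] builds a first-order theory into the classical sequent calculus LK. The theory is a set $\mathcal R$ of rules $P\to\varphi$, where $P$ is atomic and contains the free variables of $\varphi$. Each rule contributes inferences that introduce the instances of $P$, and whose premises come from decomposing $\varphi$. We write $\mathrm{Th}(\mathcal R)$ for the universal closures of the equivalences $P\Leftrightarrow\varphi$. Houtmann [9] gives these inferences proof terms in an extension of the $\overline{\lambda}\mu\tilde\mu$-calculus [4]. His Theorem 2 states strong normalisation under the following assumption.

**Hypothesis 1.** (a) Rewriting by $\mathcal R$ is confluent and weakly normalising. (b) The left-hand sides of $\mathcal R$ are free of function symbols, including constants.

Neither clause suffices alone. Crabbé's rule $A\to B\wedge\neg A$ satisfies (b). The rule
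$$R\in R\;\to\;\forall y.\big(\forall z.(y\in z\Rightarrow R\in z)\Rightarrow\neg\,y\in R\big)$$
of Dowek and Werner satisfies (a). Both have proofs that do not normalise [5]. In both, an atom is defined in terms of itself. In the second, this appears when $y$ is instantiated by $R$.

**Definition 1 (Cycle-free systems).** Let $P\to\varphi$ be a rule and $Q$ an atom of $\varphi$. Let $\sigma$ substitute terms for the variables of $P$ *and for the bound variables of* $\varphi$. Then $P\sigma$ *depends on* $Q\sigma$, written $P\sigma\succ Q\sigma$. A system is *cycle-free* if no atom $A$ satisfies $A\succ^+A$. It is *non-overlapping* if no two left-hand sides have a common instance, and *orthogonal* if it is also left-linear.

Terms are never rewritten, so non-overlapping systems are confluent. By König's lemma, a system terminates exactly when it has no infinite $\succ$-chain in which all bound variables are instantiated by fresh variables.

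An orthogonal system satisfying Hypothesis 1 is cycle-free. Indeed, a rule then applies to all atoms with its predicate symbol, so an atom on a cycle would have no normal form. This suggests improving the theorem by replacing one of the two clauses with cycle-freeness. We examine both replacements, for orthogonal systems.

- If (b) is replaced, weak normalisation and even consistency fail, although rewriting terminates (Theorems 1 and 2).
- If (a) is replaced, normalisation has no bound that is provably recursive in Peano arithmetic, and is not provable there (Theorem 3).

Earlier positive results control the dependencies more tightly. Dowek and Werner [5] treat confluent terminating systems without quantifiers, and positive systems. Tiu [16] and Guermond [8] obtain consistency from ordinal levels on ground atoms. Baelde and Nadathur [1] obtain normalisation for well-founded recursive definitions. The counterexamples that we know of all contain a cycle.

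In particular, Yablo's paradox [18] does not give a cycle-free counterexample. The rule $Y(x)\to\forall y.(x<y\Rightarrow\neg Y(y))$ has a cycle, and its inconsistency needs axioms on $<$. The numerical instances of Yablo's scheme are $\omega$-inconsistent but consistent [10], as is Visser's descending hierarchy of truth predicates [17]. The paradoxes on acyclic graphs of [12] use infinitary connectives. Our example is a finite theory with a finite refutation and no auxiliary axiom. It adapts Russell's paradox. The idea of a descending family that contains codes of families like itself is borrowed from the work of Steel [15] and Friedman [6] on descending sequences of degrees.

**The $\overline{\lambda}\mu\tilde\mu$-calculus** of [9] has commands, terms and environments
$$c::=\langle\pi|e\rangle,\qquad \pi::=a\mid\lambda a.\pi\mid\lambda x.\pi\mid\mu\alpha.c,\qquad e::=\alpha\mid\pi\cdot e\mid t\cdot e\mid\mathfrak f\mid\tilde\mu a.c .$$
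A command is a cut and is typed by a sequent, written $c\rhd\Gamma\vdash\Delta$. The constructs $\lambda a.\pi$ and $\pi\cdot e$ are the right and left rules for $\Rightarrow$. Likewise $\lambda x.\pi$ and $t\cdot e$ are those for $\forall$, and $\mathfrak f$ is the left rule for $\bot$. The binders $\mu$ and $\tilde\mu$ select a formula on the right and on the left. The following reductions apply in any context:
$$\langle\lambda a.\pi|\pi'\cdot e\rangle\to\langle\pi[\pi'/a]|e\rangle,\qquad \langle\lambda x.\pi|t\cdot e\rangle\to\langle\pi[t/x]|e\rangle,$$
$$\langle\mu\alpha.c|e\rangle\to c[e/\alpha],\qquad \langle\pi|\tilde\mu a.c\rangle\to c[\pi/a].$$

Each superdeduction inference adds a term or environment construct, together with an *interpretation* in the plain calculus. A *supercut* is a cut between two such constructs for the same rule. It is reduced by normalising the cut between their interpretations, with the premises held opaque. Reduction preserves types [9, Theorem 1].

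**Notations.** Logic is one-sorted and has no built-in equality. Connectives other than $\Rightarrow,\forall,\bot$ are abbreviations. The letters $a,b,\alpha,\beta$ denote proof variables. The size $|c|$ counts all symbols of $c$, including those of first-order terms.

## 2 Flattening the rules

Superdeduction may be incomplete when a right-hand side alternates quantifiers. We avoid this issue by naming subformulæ. A rule is *flat* if its right-hand side is $A$, $\bot$, $A\Rightarrow B$ or $\forall y.A$, with $A$ and $B$ atomic.

Given a rule $P\to\varphi$, take a new predicate symbol $D_\psi$ for each occurrence of a subformula $\psi$ in $\varphi$. Its arguments $\bar z$ are the variables of $P$ and the variables bound above $\psi$. Replace the rule by $P\to D_\varphi(\bar z)$ and
$$D_{\psi\Rightarrow\chi}(\bar z)\to D_\psi(\bar z)\Rightarrow D_\chi(\bar z),\qquad D_{\forall y.\psi}(\bar z)\to\forall y.D_\psi(\bar z,y),\qquad D_\psi(\bar z)\to\psi,$$
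the last when $\psi$ is atomic or $\bot$. Doing so for every rule of $\mathcal R$ yields a flat system $\mathcal R^\flat$.

**Lemma 1.** *$\mathrm{Th}(\mathcal R^\flat)$ is a definitional extension of $\mathrm{Th}(\mathcal R)$. Each of the following passes from $\mathcal R$ to $\mathcal R^\flat$: absence of overlaps, left-linearity, clause (b), cycle-freeness and termination.*

*Proof.* The new rules make each $D_\psi$ equivalent to $\psi$. Each new symbol heads one left-hand side, whose arguments are distinct variables. This gives the first three properties.

A dependency between two new atoms leads to a proper subformula. Hence every infinite or cyclic chain keeps returning to old atoms. The segment between two consecutive old atoms is a dependency for $\mathcal R$, with the same instantiation of the bound variables. This gives the last two properties. ∎

A flat rule $P\to\varphi$ has one right and one left inference. The table lists their premises, with the ambient contexts omitted, and the interpretations that we use.

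| $\varphi$ | right premise | left premises | term | environment |
|---|---|---|---|---|
| $A$ | $c\rhd\ \vdash\alpha:A$ | $c_1\rhd a:A\vdash$ | $\mu\alpha.c$ | $\tilde\mu a.c_1$ |
| $\bot$ | $c\rhd\ \vdash$ | none | $\mu\alpha.c$, $\alpha$ fresh | $\mathfrak f$ |
| $A\Rightarrow B$ | $c\rhd a:A\vdash\alpha:B$ | $c_1\rhd\ \vdash\beta:A$ and $c_2\rhd b:B\vdash$ | $\lambda a.\mu\alpha.c$ | $(\mu\beta.c_1)\cdot\tilde\mu b.c_2$ |
| $\forall y.A$ | $c\rhd\ \vdash\alpha:A$, $y$ fresh | $c_1\rhd a:A[t/y]\vdash$ | $\lambda y.\mu\alpha.c$ | $t\cdot\tilde\mu a.c_1$ |

Every supercut is a redex. Its reduction amounts to one or two plain steps on the interpretations.

**Lemma 2.** *Let $\mathcal R$ be flat and non-overlapping.*

1. *Every sequent that follows from $\mathrm{Th}(\mathcal R)$ is the type of a command.*
2. *If no predicate symbol of a sequent heads a left-hand side, then every normal command of that type is a cut-free LK derivation. In particular, no normal command has the empty sequent as its type.*

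*Proof.* For 1, each sequent $P\vdash\varphi$ is derivable. Reading upwards, decompose $\varphi$ on the right, apply the left inference for $P$, and close with axioms. The sequent $\varphi\vdash P$ is derived by the right inference for $P$ followed by the left rule for $\varphi$. So all axioms of $\mathrm{Th}(\mathcal R)$ are derivable. The completeness of LK and the cut rule give the claim.

For 2, consider a well-typed cut $\langle\pi|e\rangle$ in which neither side is a variable. If $\pi$ starts with $\mu$ or $e$ starts with $\tilde\mu$, it is a redex. Otherwise both sides introduce the cut formula. When that formula is atomic they use the same rule, since $\mathcal R$ is non-overlapping. So the cut is again a redex.

In a normal command, every cut formula is therefore the type of a variable in the context, and the cut merely selects that formula. By induction from the root, all formulæ in the derivation are instances of subformulæ of the end sequent. No superdeduction inference can then occur. ∎

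## 3 Allowing function symbols

The example has a ternary predicate symbol $X$, a constant $o$, binary function symbols $g,q,m$ and a ternary function symbol $d$. We write $X^{u,i}$ for the unary predicate $X(u,i,\cdot)$, and think of it as the set with index $i$ at *level* $u$.

A unary predicate $F$ will code a family of classes of sets. Put $F_{y,i}(w):=F(d(y,i,w))$. The class number $y$ of the family is
$$F[y]=\{F_{y,i}: F(m(y,i))\}.$$
We use the following first-order abbreviations, with fresh bound variables:
$$
\begin{aligned}
F\equiv G&\;:=\;\forall w.\,(F(w)\Leftrightarrow G(w)),\\
F\sqsubseteq G&\;:=\;\forall z.\exists y.\forall i.\,\big(F(m(y,i))\Rightarrow\exists j.\,(G(m(z,j))\wedge F_{y,i}\equiv G_{z,j})\big),\\
F\sim G&\;:=\;F\sqsubseteq G\wedge G\sqsubseteq F,\\
G\mathrel\varepsilon F&\;:=\;\forall y.\exists i.\,(F(m(y,i))\wedge F_{y,i}\sim G).
\end{aligned}
$$
Thus $F\sqsubseteq G$ says that every class of $G$ includes a class of $F$. The formula $G\mathrel\varepsilon F$ says that every class of $F$ has a member equivalent to $G$.

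Let $\mathcal R_\bot$ consist of three rules:
$$
\begin{aligned}
X(x,\,q(y,i),\,w)&\;\to\;X(g(y,x),\,i,\,w), &&(1)\\
X(x,\,o,\,d(y,i,w))&\;\to\;X(g(x,y),\,i,\,w), &&(2)\\
X(x,\,o,\,m(y,i))&\;\to\;\big(X^{g(x,y),i}\mathrel\varepsilon X^{g(x,y),i}\big)\Rightarrow\bot. &&(3)
\end{aligned}
$$
Every atom on the right of (3) has the form $X(g(x,y),i,t)$, where $t$ is built from $d$, $m$ and bound variables.

**Theorem 1 (Inconsistency).** *The system $\mathcal R_\bot$ is orthogonal, terminating and cycle-free, and $\mathrm{Th}(\mathcal R_\bot)$ has no model.*

*Proof.* Orthogonality is read off the left-hand sides. Along every dependency, the first argument becomes a proper subterm of the new first argument. Hence there is no cycle.

For termination, weigh an atom by the number of occurrences of $o$ and $q$ in its last two arguments. Each instance of a rule replaces an atom by atoms of smaller weight. For (3) this holds because the terms $t$ above have weight zero.

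Now suppose that $M$ is a model. The abbreviations make sense for arbitrary subsets of $M$. The relation $\sqsubseteq$ is reflexive and transitive, so $\sim$ is an equivalence.

The relation $\varepsilon$ is invariant under $\sim$ in both arguments. To see this, let $G\mathrel\varepsilon F$, $F\sim F'$ and $G\sim G'$. Each class $F'[z]$ includes some class $F[y]$. That class has a member equivalent to $G$, hence to $G'$. So $G'\mathrel\varepsilon F'$.

Call $F$ *Russellian* if $F\mathrel\varepsilon F$ fails. This property is also invariant under $\sim$. For $u\in M$, put
$$S_u=\{X^{u,i}: i\in M,\ X^{u,i}\text{ is Russellian}\},\qquad R_u=X^{u,o}.$$
Rule (1) gives $X^{g(y,x),i}=X^{x,q(y,i)}$. Therefore
$$S_{g(y,x)}\subseteq S_x\qquad\text{for all }x,y.\tag{4}$$
Rule (2) gives $(R_x)_{y,i}=X^{g(x,y),i}$. Rule (3) says that $m(y,i)\in R_x$ exactly when this set is Russellian. Therefore
$$R_x[y]=S_{g(x,y)}\qquad\text{for all }x,y.\tag{5}$$
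For all $x,x',z$, it follows that
$$R_x[g(x',z)]=S_{g(x,g(x',z))}\subseteq S_{g(x',z)}=R_{x'}[z].$$
So $R_x\sqsubseteq R_{x'}$ for all $x,x'$, and all the sets $R_x$ are equivalent.

Suppose that $R_x\mathrel\varepsilon R_x$ for some $x$. Then $R_x[x]$ has a member equivalent to $R_x$. By (5) this member is Russellian. Hence so is $R_x$, contrary to the supposition. Thus every $R_x$ is Russellian.

Finally, fix $x$. For every $y$, the set $R_{g(x,y)}=X^{g(x,y),o}$ is Russellian, so it belongs to $S_{g(x,y)}=R_x[y]$. It is also equivalent to $R_x$. This says that $R_x\mathrel\varepsilon R_x$, a contradiction. ∎

**Theorem 2 (Failure of normalisation).** *Consider the class of finite, flat, orthogonal, terminating and cycle-free systems.*

1. *Some system in the class types a command of the empty sequent. This command has no normal form.*
2. *Some system in the class has a consistent theory and types a command with no normal form.*
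3. *Consistency of the theory is undecidable on the class.*

*Proof.* By Theorem 1 and Lemma 1, $\mathcal R_\bot^\flat$ is in the class and its theory is inconsistent. Lemma 2(1) gives a command of the empty sequent. All its reducts have the same type, so none is normal by Lemma 2(2).

Next let $\psi$ be a sentence in a signature disjoint from that of $\mathcal R_\bot$. Obtain $\mathcal R_\psi$ by replacing the final $\bot$ of (3) with $\psi$. The atoms of $\psi$ are not rewritten, so $\mathcal R_\psi^\flat$ is in the class.

A structure in which $\psi$ is false cannot satisfy $\mathrm{Th}(\mathcal R_\psi)$, by Theorem 1. A structure in which $\psi$ is true satisfies it once $X$ is made true everywhere. Thus $\mathrm{Th}(\mathcal R_\psi)$ entails $\psi$, and it is consistent exactly when $\psi$ is satisfiable. Church's theorem gives 3.

For 2, take for $\psi$ a propositional atom $C$. The theory is consistent, and $\vdash C$ is the type of a command. That sequent has no cut-free LK derivation, so the command has no normal form. ∎

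The contradiction depends on the order of the arguments of $g$ in (1), which gives any two levels a common successor. Infinite chains of levels are not enough to produce it.

**Proposition 1.** *If $g(y,x)$ is replaced by $g(x,y)$ in (1), the theory becomes consistent.*

*Proof.* Take binary predicate symbols $X_0,X_1,\dots$. Let $T_n$ consist of the three modified axioms, with $X_n$ in place of $X(x,\cdot,\cdot)$ and $X_{n+1}$ in place of $X(g(x,y),\cdot,\cdot)$. The symbol $g$ does not occur in $T_n$.

The theory $T_0\cup\dots\cup T_k$ has a model on the closed terms. Make $X_{k+1}$ empty, and use the rules to define $X_k,\dots,X_0$ in turn, making atoms that match no rule false. By compactness, $\bigcup_nT_n$ has an infinite model $M$.

Choose a surjection $\nu:M\to\mathbb N$, and interpret $g$ so that $\nu(g(x,y))=\nu(x)+1$. Interpreting $X(x,i,w)$ as $X_{\nu(x)}(i,w)$ gives the required model. ∎

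Theorem 1 also applies to two neighbouring formalisms.

*Deduction modulo.* Put $\neg\neg$ before each atom on the right of (3). In minimal logic, the resulting axioms imply the Gödel–Gentzen translations of the original ones. So $\bot$ is provable in minimal natural deduction modulo three orthogonal, terminating, cycle-free rules.

*Logic programs.* Translate the rules of $\mathcal R_\bot^\flat$ into clauses as follows.

- $P\to A$ becomes $P\leftarrow A$, and $P\to\bot$ gives no clause.
- $P\to A\Rightarrow B$ becomes $P\leftarrow\neg A$ and $P\leftarrow B$.
- $P\to\forall y.A$ becomes $P\leftarrow\neg P'$ and $P'\leftarrow\neg A$, where $P'$ is new and has the arguments of $P$.

Since the rules do not overlap, Clark's completion [3] of this program implies $\mathrm{Th}(\mathcal R_\bot^\flat)$. We obtain a finite normal program with an inconsistent completion and no cycle of any sign in its ground dependency graph. Sufficient conditions for consistency of the completion are studied by Sato [13].

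## 4 Allowing non-termination

We now keep clause (b) and drop termination. Rules (1)–(3) are no longer available, because they match on function symbols. A common successor for any two levels still yields the induction axioms of Peano arithmetic (PA). We combine it with two standard techniques: relativisation to a definable inductive set [11], and bounding cut-free proofs from below through their witnesses [14].

Let $\Gamma$ be the following finite set of prenex universal sentences over $0,s,+,\times,=$:

- the axioms making $=$ a congruence for $s,+,\times$;
- $sx\neq0$ and the injectivity of $s$;
- the recursion equations for $+$ and $\times$.

PA is $\Gamma$ together with induction. We use the fact that every $\Sigma_1$ formula is equivalent in PA to an existential formula [7].

Let $f$ be provably recursive in PA. Write $\exp_j$ for the $j$-fold iterate of $n\mapsto2^n$, and put $h(n)=\exp_4(f(n)+n)$. Then $h$ is provably recursive too. So there is a quantifier-free formula $E(n,\bar z)$ such that PA proves $\forall n.\exists\bar z.E(n,\bar z)$, and every solution in $\mathbb N$ has $z_1=h(n)$. Fix such a proof, and let $\theta_1(n,\bar v),\dots,\theta_k(n,\bar v)$ be its induction formulæ.

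A set is *inductive* if it contains $0$ and is closed under $s$. For a unary predicate $Z$, put
$$I[Z](n):=\big(Z(0)\wedge\forall u.(Z(u)\Rightarrow Z(su))\big)\Rightarrow Z(n).$$
The set $I[Z]$ is $Z$ if $Z$ is inductive, and the whole domain otherwise. It is inductive in both cases.

Add a binary predicate symbol $N$ and a binary function symbol $g$. Define
$$K_x(n):=\exists y.\exists u.\,(u=n\wedge N(g(x,y),u)).$$
We also need the following predicates of $n$, with parameters $x$ and $\bar v$:
$$Z_j(n):=K_x(n)\wedge\theta_j^{K_x}(n,\bar v)\quad(1\le j\le k),$$
$$Z_{k+1}(n):=K_x(v_1+n),\qquad Z_{k+2}(n):=K_x(v_1\times n).$$
Here $\theta_j^{K_x}$ is $\theta_j$ with its quantifiers relativised to $K_x$. The system $\mathcal S_f$ has the single rule
$$N(x,n)\;\to\;\big(\forall y.\,I[N(g(y,x),\cdot)](n)\big)\;\wedge\;\bigwedge_{j=1}^{k+2}\forall\bar v.\,I[Z_j](n).\tag{6}$$
It is orthogonal and satisfies (b). It is cycle-free, because every $N$-atom on the right has first argument $g(x,y)$ or $g(y,x)$.

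**Lemma 3.** *$\Gamma\cup\mathrm{Th}(\mathcal S_f)$ entails*
$$K_0(0),\qquad\forall n.(K_0(n)\Rightarrow K_0(sn)),\qquad\forall n.(K_0(n)\Rightarrow\neg\forall\bar z.\neg E(n,\bar z)).$$

*Proof.* Work in a model and write $N_x$ for $N(x,\cdot)$. By (6), each $N_x$ is an intersection of inductive sets, so it is inductive. The first conjunct of (6) then gives $N_x\subseteq N_{g(y,x)}$ for all $x,y$.

Let $K$ be the closure of $\bigcup_xN_x$ under $=$. It is inductive. By the inclusion just obtained, $\bigcup_yN_{g(x,y)}=\bigcup_yN_y$. So $K_x=K$ for every $x$.

It follows that the sets $Z_j$ do not depend on $x$. They are closed under $=$. If one of them is inductive for some $\bar v$, then by (6) it includes every $N_x$, and therefore includes $K$.

For $v_1\in K$, the set $Z_{k+1}$ is inductive by the equations for $+$. So $K$ is closed under $+$. The set $Z_{k+2}$ is then inductive by the equations for $\times$. So $K$ is an arithmetical substructure, and it satisfies the universal theory $\Gamma$.

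Let $\bar v$ lie in $K$, and suppose that the premises of induction for $\theta_j(\cdot,\bar v)$ hold in $K$. Then $Z_j$ is inductive, so it includes $K$. Thus $K$ satisfies every axiom used in the chosen proof, and hence satisfies $\forall n.\exists\bar z.E(n,\bar z)$. Since $E$ is quantifier-free, the lemma follows. ∎

**Theorem 3 (Lower bound).** *Let $f$ be provably recursive in PA. The finite flat system $\mathcal S_f^\flat$ is orthogonal, cycle-free and satisfies (b). It types commands $c_n$ of size $O(n^2)$ such that, for all large $n$, no reduction of at most $f(n)$ steps leads from $c_n$ to a normal form.*

*Consequently, PA does not prove that all finite, flat, orthogonal, cycle-free systems satisfying (b) have weakly normalising proof terms.*

*Proof.* The properties of the system follow from Lemma 1. By Lemmas 2 and 3, the three sentences of Lemma 3 are the types of terms $\pi_0,\pi_1,\pi_2$ in the context $\Gamma$. Write $\underline n$ for the numeral of $n$, and put
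$$\rho_0=\pi_0,\qquad\rho_{n+1}=\mu\alpha.\langle\pi_1|\underline n\cdot\rho_n\cdot\alpha\rangle,\qquad c_n=\langle\pi_2|\underline n\cdot\rho_n\cdot b\cdot\mathfrak f\rangle.$$
Then $|c_n|=O(n^2)$. The judgement
$$c_n\rhd\ \Gamma,\ b:\forall\bar z.\neg E(\underline n,\bar z)\ \vdash$$
has a derivation of size polynomial in $n$.

Let $c'$ be a normal form of $c_n$. By Lemma 2 it is a cut-free LK derivation. All formulæ of its end sequent are prenex universal and on the left. So its only quantifier inferences are left instantiations $t\cdot e$.

Evaluate first-order terms in $\mathbb N$, sending variables and any non-arithmetical function symbols to $0$. Let $B$ be the largest value of a term occurring in $c'$. The derivation is sound when universal quantifiers range over $\{0,\dots,B\}$, and $\Gamma$ is true under that reading. Hence $E(n,\bar z)$ has a solution bounded by $B$, and so $B\ge h(n)$. A term with $\ell$ symbols has value at most $2^\ell$. Therefore
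$$|c'|\ge\exp_3(f(n)+n).$$

A plain reduction step performs one substitution and at most squares the size. A supercut step inserts two interpretations and performs at most two plain steps. So there is a constant $\kappa$ such that one step takes size $\ell$ to size at most $\ell^\kappa$. After at most $f(n)$ steps, the size is at most $|c_n|^{\kappa^{f(n)}}$. For large $n$ this is less than $\exp_3(f(n)+n)$, which proves the lower bound.

For the last assertion, consider the flattenings of single rules $N(x,n)\to\varphi$ in which every $N$-atom of $\varphi$ has first argument $g(x,y)$ or $g(y,x)$. They form a primitive recursive class, and PA proves that they are orthogonal and cycle-free.

Suppose that PA proved weak normalisation for this class. Let $H(\ell)$ be the largest length of a shortest normalising reduction, over all such systems and typing derivations of total size at most $\ell$. Then $H$ is provably recursive, and so is $f(n)=H(2^n)$. For large $n$, the system $\mathcal S_f^\flat$ and the derivation of $c_n$ have total size at most $2^n$. So $c_n$ normalises in at most $f(n)$ steps, contradicting the lower bound. ∎

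We close with an example concerning Hypothesis 1 itself. Replace the constant in the rule of Dowek and Werner by a repeated variable:
$$Q(x,x)\;\to\;\forall y.\big(\forall z.(Q(y,z)\Rightarrow Q(x,z))\Rightarrow\neg Q(y,x)\big).$$
No function symbol occurs. In every instance of the right-hand side, each atom has two different arguments and is normal. The rule is therefore terminating and confluent, and its flattening satisfies Hypothesis 1 as stated.

Its theory is nevertheless inconsistent. If $Q(x,x)$ holds, taking $y=x$ refutes it. So $\neg Q(x,x)$ holds. If some $y$ satisfied both $\forall z.(Q(y,z)\Rightarrow Q(x,z))$ and $Q(y,x)$, we would get $Q(x,x)$. So the right-hand side is true, and $Q(x,x)$ holds after all. By Lemma 2, some well-typed command has no normal form.

The proof in [9] uses the fact that normal forms of formulæ commute with substitution. Here $Q(y,x)$ is normal while its instance $Q(x,x)$ is not. The commutation does hold for left-linear rules satisfying Hypothesis 1, so left-linearity should be added to that hypothesis.

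## 5 Conclusion

Excluding self-reference cannot replace the restriction on left-hand sides in Hypothesis 1. Three orthogonal, terminating rules without any cycle are already inconsistent, and exchanging two arguments in one of them restores consistency. A criterion that covers function symbols must therefore use more than termination, orthogonality and the absence of cycles.

We have not determined whether all orthogonal cycle-free systems satisfying (b) normalise. The paradox of Section 3 uses pattern matching to store the indices of deeper levels, and clause (b) forbids this. By Theorem 3, a positive answer would have to go beyond Peano arithmetic.
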